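\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ff}{\mathbf{f}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{Stochastic Maximum Principle for heat equations with distributional data and with noise and control on the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a maximum principle for semilinear stochastic heat equations in a smooth bounded domain, with control and noise in a Neumann or Dirichlet boundary condition and a bounded, possibly non convex, control set. The reaction term and the state costs need not be differentiable. We assume instead that a non degenerate noise, with a bounded $C^{1,1}$ coefficient, acts inside the domain. The part of the cost that involves the control is bounded and $C^{1,1}$ in the state. For space-time white noise on an interval, the reaction term and the state costs may be any distributions of H\"older exponent greater than $-1$. For noise with a singular Riesz covariance, in any dimension, they may be any bounded Borel functions. The adjoint equation contains their distributional derivatives. We show that it has a unique solution in a duality sense, with the boundary regularity that the Hamiltonian requires.
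\end{abstract}

\section{Introduction}
Necessary conditions of Pontryagin type for controlled SPDEs go back to Bensoussan \cite{Ben} and to Hu and Peng \cite{HP}. Guatteri \cite{Gua} extended them to systems in which the control and a noise enter through the boundary condition. Later work has dealt with controlled diffusion coefficients \cite{DM,FHT1,LZ,SW}, space-time white noise \cite{FHT2} and nonlinear boundary conditions \cite{BZ}. In all these papers the coefficients and the costs are differentiable in the state, since their derivatives are the data of the adjoint equation. In finite dimension this requirement has been weakened. Lipschitz coefficients are considered in \cite{Mez,BDM} and drifts of bounded variation in \cite{Bog}. Menoukeu-Pamen and Tangpi \cite{MT} reach bounded Borel drifts, for a scalar equation with additive noise, $C^1$ costs and a convex control set. We know of no maximum principle for SPDEs with a discontinuous reaction term. Here we prove one, in which the reaction term and the state costs may even be distributions.

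We consider, in a bounded domain $\cO\subset\R^n$ with boundary $\Gamma$, the equation
\begin{equation}\label{state}
\left\{\begin{array}{l}
\partial_tX=\Delta X+f(X)+g(X)\dot W\quad\text{in }(0,T]\times\cO,\qquad X_0=x_0,\\[4pt]
\partial_\nn X=u+\dot{\tilde W}\ \text{ (Neumann)}\quad\text{or}\quad X=u+\dot{\tilde W}\ \text{ (Dirichlet)}\quad\text{on }(0,T]\times\Gamma,
\end{array}\right.
\end{equation}
and the cost
\begin{equation}\label{cost}
J(u)=\E\int_0^T\!\!\int_\cO\big[l(X_t(\xi))+c(X_t(\xi),u_t)\big]\,d\xi\,dt+\E\int_\cO h(X_T(\xi))\,d\xi .
\end{equation}
The Neumann problem on an interval, with $\dot W$ a space-time white noise, is the model problem of \cite{Gua}. The main theorem of that paper, \cite[Theorem 4.4]{Gua}, asks for data with Lipschitz derivatives. We obtain the same maximum condition for $f,l,h$ in the H\"older--Zygmund space $\cC^\beta$, for any $\beta>-1$, provided that $g$ is bounded, $C^{1,1}$ and bounded away from zero. This is the range of H\"older exponents in which strong well-posedness of the uncontrolled equation was proved in \cite{ABLM} for additive noise and in \cite{DHL} for smoother $g$. The case of bounded $f$ goes back to \cite{GP}.

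More generally, if the interior noise produces fluctuations of size $\tau^\nu$ in a time $\tau$, our condition is
\[
\beta>\max\Big\{-1,\ 1-\frac1{2\nu}\Big\},
\]
in any dimension. The second exponent is the one found in \cite{CG} for equations driven by fractional Brownian motion. The condition is the same for both boundary conditions, and the boundary noise may be absent or white in space and time. Thus we do not need the assumption of \cite{Gua} that the boundary map takes values in the domain of a fractional power of order $\alpha>\frac12$. We also treat Dirichlet noise with non convex control sets and without weights in the cost.

The main step is an estimate for the conditional expectation of $f'(X)\eta$, where $\eta$ is a variation of the state, in terms of a negative H\"older norm of $f'$. We obtain it from a short time expansion of $X$ up to the second Wiener chaos. The expansion is used only at interior points. The resulting bound blows up near $\Gamma$, but at an integrable rate. The use of short time Gaussian approximations to study densities is due to Fournier and Printems \cite{FP} and was developed in \cite{DR,Rom}. The passage from conditional bounds to time integrals is a case of L\^e's stochastic sewing lemma \cite{Le}. Our notion of solution follows \cite{ABLM,DHL}, the definition of the adjoint by duality follows \cite{LZ,FHT2,SW}, and the rapidly switching variations of the control are classical, see \cite{LY}.

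Our result does not contain the abstract Hilbert space theorem of \cite{Gua}: the coefficients act pointwise and do not grow at infinity, and the control set is bounded. As in \cite{Gua}, the control does not enter the noise. We do not claim that the bound on $\beta$ is optimal.

Section 2 contains the hypotheses, the main estimate and the well-posedness of the state equation. Section 3 is devoted to the adjoint equation. The maximum principle, Theorem \ref{main}, is proved in Section 4, where we also discuss degenerate noise. Section 5 gives two examples.

\section{Preliminaries and statement of the problem}
\subsection{Notation}
The domain $\cO$ is bounded, with $C^\infty$ boundary $\Gamma$ and outer normal $\nn$. If $n=1$, $\Gamma$ carries the counting measure. We set $d(\xi)=1\wedge\operatorname{dist}(\xi,\Gamma)$. Let $P_t$ be the heat semigroup with the homogeneous boundary condition, and $p_t(\xi,\xi')$ its kernel. For $z\in\Gamma$ put
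\[
k_t(\xi,z)=p_t(\xi,z)\quad\text{(Neumann)},\qquad k_t(\xi,z)=-\partial_{\nn_z}p_t(\xi,z)\quad\text{(Dirichlet)}.
\]
The kernel $p_t$ is symmetric and non-negative, $P_t1\le1$, and $P_sk_t(\cdot,z)=k_{s+t}(\cdot,z)$. We use the classical bounds, see \cite{EI},
\begin{equation}\label{gauss}
|\partial_t^i\nabla_{\xi'}^jp_t(\xi,\xi')|\le Ct^{-(n+2i+j)/2}e^{-|\xi-\xi'|^2/(Ct)},\qquad i,j\in\{0,1\},\quad 0<t\le T+1 .
\end{equation}
Moreover $\int_0^T\int_\Gamma|k_t(\xi,z)|\,dz\,dt\le C$. This follows from \eqref{gauss} in the Neumann case and from the parabolic maximum principle in the Dirichlet case.

A positive function $\psi$ on $\cO$ is a \emph{$\tau$-weight} if $\psi(\xi')\le\psi(\xi)e^{|\xi-\xi'|/\sqrt\tau}$ for all $\xi,\xi'$. Positive constants and sums of $\tau$-weights are $\tau$-weights. For every $\tau$-weight,
\begin{equation}\label{weight}
P_r(\psi^2d^{-b})\le C_b\,\psi^2\,(d+\sqrt r)^{-b},\qquad 0<r\le\tau\le T,\quad 0\le b<1 .
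\end{equation}
Indeed the exponential factor is absorbed by the Gaussian in \eqref{gauss}. The integral of $d^{-b}$ over $\cO\cap B(\xi,R)$ is at most $C_bR^n(d(\xi)+R)^{-b}$, and one sums over the annuli of radii $2^j\sqrt r$.

Let $\varphi=\sum_{j\ge0}\Delta_j\varphi$ be the Littlewood--Paley decomposition of a tempered distribution on $\R$. For $j\geq 1$ the spectrum of $\Delta_j\varphi$ lies in $\{2^{j-1}\le|\cdot|\le2^{j+1}\}$. The space $\cC^\beta$ is defined by the norm $|\varphi|_\beta=\sup_j2^{j\beta}|\Delta_j\varphi|_\infty$. Bounded Borel functions belong to $\cC^0$, we have $|\varphi'|_{\beta-1}\le C|\varphi|_\beta$, and the mollifications of $\varphi\in\cC^\beta$ converge in $\cC^{\beta'}$ for every $\beta'<\beta$. See \cite[Chapter 2]{BCD}, also for Bernstein's inequalities.

The noise $W$ is Gaussian and white in time. Its spatial covariance is a non-negative, symmetric, non-negative definite measure $Q(\xi,d\xi')\,d\xi$, and we write $|\phi|_Q^2=\iint\phi(\xi)\phi(\xi')Q(\xi,d\xi')\,d\xi$. The noise $\tilde W$ is an independent Wiener process on $L^2(\Gamma)$, possibly cylindrical, with bounded covariance operator. Let $(\F_t)$ be the augmented natural filtration of $(W,\tilde W)$. We write $\E_s=\E[\,\cdot\,|\F_s]$, $\|\cdot\|_i$ for the norm of $L^i(\Omega)$, and $\|\cdot\|_{i|s}=(\E_s|\cdot|^i)^{1/i}$.

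A \emph{field} is a real function of $(t,\omega,\xi)$, measurable for the product of the predictable and Borel $\sigma$-algebras. Relations between fields hold a.s.\ for each $(t,\xi)$, and we often omit $\xi$. We set
\[
(P*\phi)_t=\int_0^tP_{t-r}\phi_r\,dr,\qquad M_{s,t}[\phi](\xi)=\int_s^t\!\!\int_\cO p_{t-r}(\xi,\xi')\phi_r(\xi')\,W(dr,d\xi'),
\]
and, for a field $V$, $V_{s,t}=V_t-P_{t-s}V_s$.

\subsection{Hypotheses}
Let $U_{ad}\subset L^2(\Gamma)$ be non empty. The set $\mathcal U$ of admissible controls consists of the predictable $U_{ad}$-valued processes. Hypothesis {\bf(A)} is that the following hold for some $L>0$.
\begin{enumerate}
\item[\bf(A.1)] $x_0\in L^2(\cO)$, and $|v|\le L$ a.e.\ on $\Gamma$ for every $v\in U_{ad}$.
\item[\bf(A.2)] There is $\nu\in(0,\frac12]$ such that, for $t\in(0,T]$ and $\xi,\xi'\in\cO$,
\[
\int_\cO p_t(\xi,\xi'')\,Q(\xi',d\xi'')\le Lt^{2\nu-1},\qquad\quad |p_t(\xi,\cdot)|_Q^2\ge L^{-1}t^{2\nu-1}\ \text{ if }t\le d(\xi)^2 .
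\]
\item[\bf(A.3)] $g\in C^1(\R)$, $L^{-1}\le g\le L$, $|g'|\le L$, and $g'$ is $L$-Lipschitz.
\item[\bf(A.4)] $f\in\cC^\beta$ for some $\beta>\beta_*:=\max\{-1,1-\frac1{2\nu}\}$.
\end{enumerate}
Hypothesis {\bf(B)} concerns the cost.
\begin{enumerate}
\item[\bf(B.1)] $l,h\in\cC^\beta$.
\item[\bf(B.2)] $c:\R\times U_{ad}\to\R$ is bounded and continuous. Its derivative $c_x$ in the first variable exists, is bounded by $L$ and is $L$-Lipschitz in that variable.
\end{enumerate}

We now fix some exponents. Choose $a>0$ with $\beta_*<1-a<\beta$, and with $a>1$ if $\nu<\frac12$. If $\nu=\frac12$, then $a<1$. Since $\nu a<2\nu\wedge\frac12$, we can choose $\kappa$ and then $\e\in(0,\frac12)$ so that
\begin{equation}\label{exponents}
\nu a<\kappa<2\nu\wedge\tfrac12,\qquad 2\kappa+\e<1,\qquad \Big(1+\frac\e2\Big)\frac{\nu(a+2\e)}{1-\e}\le\kappa .
\end{equation}
\emph{Smooth} means of class $C_b^\infty(\R)$. Let $\cB$ be the closure of the smooth functions in $\cC^{1-a}$; it contains $\cC^\beta$. A \emph{smooth approximation} of $\ff=(f,l,h)$ is a sequence of smooth triples $\ff_m=(f_m,l_m,h_m)$ converging to $\ff$ in $\cB^3$.

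By the symmetry of $Q$, the inequality $2|\phi(\xi')\phi(\xi'')|\le\phi(\xi')^2+\phi(\xi'')^2$ and {\bf(A.2)}, we have $|p_t(\xi,\cdot)\phi|_Q^2\le Lt^{2\nu-1}P_t(\phi^2)(\xi)$. The inequalities of Burkholder and Minkowski then give, for $i=2,4$,
\begin{equation}\label{bdg}
\|M_{s,t}[\phi]\|_i^2\le C\int_s^t(t-r)^{2\nu-1}P_{t-r}\big(\|\phi_r\|_i^2\big)\,dr .
\end{equation}
By \eqref{weight}, if $t-s\le\tau$, $\psi$ is a $\tau$-weight and $b\in\{0,\e\}$, then
\begin{equation}\label{bdgw}
\|\phi_r\|_i\le\psi d^{-b}\ \text{ for }r\in(s,t)\quad\Longrightarrow\quad\|M_{s,t}[\phi]\|_i\le C\tau^\nu\psi d^{-b}.
\end{equation}
Both statements also hold for the norms $\|\cdot\|_{i|s}$.

The function $\omega_\tau=(1+d/\sqrt\tau)^{-2\kappa}$ is a $\tau$-weight. It increases with $\tau$, and
\begin{equation}\label{omega}
C^{-1}\tau^\kappa\le\omega_\tau\le(1\wedge\tau d^{-2})^\kappa\le2\omega_\tau,\qquad 0<\tau\le T.
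\end{equation}
For fields vanishing at time $0$ we use the norms
\[
\|\eta\|_*=\sup_{t,\xi}d(\xi)^\e\|\eta_t(\xi)\|_2,\qquad [V]_t=\sup_{0\le s<r\le t}\ \sup_\xi\frac{d(\xi)^\e\|V_{s,r}(\xi)\|_2}{\omega_{r-s}(\xi)},\qquad [V]=[V]_T ,
\]
with $[V]_t=0$ for $t\le0$. Taking $s=0$ shows that $\|V\|_*\le[V]$.

\subsection{Averaging along the state}
Let $\mathcal V$ be the convex set of fields $u$ on $\Gamma$ with $|u|\le L$; it contains $\mathcal U$. For $u\in\mathcal V$ put
\[
B_{s,t}(\xi)=\int_s^t\langle k_{t-r}(\xi,\cdot),\,u_r\,dr+d\tilde W_r\rangle_{L^2(\Gamma)} .
\]
A field $X$ is \emph{regular with constant $N$} if there are $u\in\mathcal V$ and a field $D$, with $D_0=0$, such that
\begin{gather}
X_t=P_tx_0+D_t+B_{0,t}+M_{0,t}[g(X)],\label{mild}\\
\|D_{s,t}(\xi)\|_{2|s}\le N(t-s)^{\nu+\kappa}\quad\text{a.s., for all }s<t\text{ and }\xi .\label{reg}
\end{gather}
We call $D$ the drift of $X$.

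In this subsection $X$ and $\tilde X$ are regular with constant $N$. Constants $C$ do not depend on $N$, while constants $C_N$ may. For $\theta\in[0,1]$ we put
\[
X^\theta=\theta X+(1-\theta)\tilde X,\qquad\gamma=\int_0^1g'(X^\theta)\,d\theta .
\]
If $[V]<\infty$, we denote by $\eta=\cS V$ the solution of $\eta_t=V_t+M_{0,t}[\gamma\eta]$ with $\|\eta\|_*<\infty$. By \eqref{bdg}, \eqref{weight} and Picard iteration it exists and is unique. Gronwall's lemma for integrable kernels gives
\begin{equation}\label{eta}
\|\eta_t\|_2\le C[V]_t\,d^{-\e}.
\end{equation}

\begin{lemma}\label{expansion}
Let $\eta=\cS V$ and $0<\tau=t-s\le d(\xi)^{2+\e}$. Then
\[
X^\theta_t(\xi)=I_0+I_1+I_2+R,\qquad\eta_t(\xi)=\Pi+R' .
\]
Here, conditionally on $\F_s$, $I_i$ belongs to the $i$-th Wiener chaos of the increments of $W$ after $s$, and $\Pi$ belongs to the sum of the chaoses of order $0$ and $1$. Moreover
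\begin{gather}
\|I_1\|_{2|s}\ge C^{-1}\tau^\nu,\qquad\|I_2\|_{4|s}\le C\tau^{2\nu},\qquad\|R\|_{2|s}\le C(1+N)\tau^{\nu+\kappa},\label{expX}\\
\|\Pi\|_2\le C_N[V]_t\,d^{-\e},\qquad\|R'\|_2\le C_N[V]_t\,d^{-\e}(\tau d^{-2})^\kappa .\label{expeta}
\end{gather}
For \eqref{expX}, condition \eqref{reg} is needed only on subintervals of $[s,t]$.
\end{lemma}

\begin{proof}
Consider the $\tau$-weight $e_\tau=\tau^{-(n+1)/2}e^{-d/\sqrt\tau}$, and note that $\tau\le1$. At points where $d\ge\sqrt\tau$, \eqref{gauss} gives, for $r\le\tau$,
\[
|k_r(\cdot,z)|\le Cd^{-n-1}e^{-d^2/(C\tau)}\le Ce_\tau .
\]
So $\|B_{s,r}\|_{2|s}\le Ce_\tau$ at these points, for $r\in(s,t]$. At the other points $e_\tau\ge e^{-1}$. Hence $\|1\wedge|B_{s,r}|\|_{2|s}\le Ce_\tau$ on all of $\cO$. At the given point $\xi$ we have $d/\sqrt\tau\ge\tau^{-\e/(4+2\e)}\geq 1$, and so $e_\tau(\xi)\le C\tau^2$.

For $r\in(s,t]$ let
\[
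\delta_r=D_{s,r}+B_{s,r}+M_{s,r}[g(X)],\qquad \hat X_r=X_r-\delta_r .
\]
By \eqref{mild}, $\hat X_r$ is $\F_s$-measurable. Put $G_r=M_{s,r}[g(\hat X)]$, so that $\|G_r\|_{4|s}\le C\tau^\nu$. Let $\psi=N\tau^{\nu+\kappa}+e_\tau$. Since $g$ is bounded and Lipschitz, and $\delta_r-G_r=D_{s,r}+B_{s,r}+M_{s,r}[g(X)-g(\hat X)]$, two applications of \eqref{bdgw} give, on all of $\cO$,
\begin{equation}\label{delta}
\|1\wedge|\delta_r|\|_{2|s}\le C(\psi+\tau^\nu),\qquad\|1\wedge|\delta_r-G_r|\|_{2|s}\le C(\psi+\tau^{2\nu}).
\end{equation}
For $\theta=1$ we take $I_0=\hat X_t(\xi)$, $I_1=G_t(\xi)$ and $I_2=M_{s,t}[g'(\hat X)G](\xi)$. Conditionally on $\F_s$, the last two are a single and a double Wiener integral, and \eqref{bdgw} bounds $I_2$. The remainder is the value at $\xi$ of
\[
D_{s,t}+B_{s,t}+M_{s,t}\big[g(X)-g(\hat X)-g'(\hat X)G\big].
\]
Adding and subtracting $g(\hat X+G)$, we bound the integrand by $C(1\wedge|\delta-G|)+CG^2$. Therefore $\|R\|_{2|s}\le C(\psi(\xi)+\tau^{3\nu})\le C(1+N)\tau^{\nu+\kappa}$, because $\kappa<2\nu$.

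For general $\theta$ we take the convex combination of the expansions of $X$ and $\tilde X$. Then $I_1=M_{s,t}[\phi](\xi)$ with $\phi$ measurable for $\F_s$ and $\phi\ge L^{-1}$. Since $Q\ge0$ and $\tau\le d(\xi)^2$, the lower bound in {\bf(A.2)} gives $\|I_1\|_{2|s}^2\ge C^{-1}\tau^{2\nu}$. This proves \eqref{expX}.

For \eqref{expeta} we may assume $[V]_t=1$. Let $\hat\eta_r=P_{r-s}\eta_s$, and define $\hat\gamma$ like $\gamma$, with $X$ and $\tilde X$ replaced by their $\F_s$-measurable parts. We have $\eta_r-\hat\eta_r=V_{s,r}+M_{s,r}[\gamma\eta]$. By \eqref{eta}, \eqref{weight}, \eqref{bdgw} and \eqref{delta},
\[
\|\hat\eta_r\|_2\le Cd^{-\e},\qquad\|\eta_r-\hat\eta_r\|_2\le C(\omega_\tau+\tau^\nu)d^{-\e},\qquad\|\gamma_r-\hat\gamma_r\|_{2|s}\le C_N(e_\tau+\tau^\nu).
\]
The last bound is deterministic and $\hat\eta_r$ is $\F_s$-measurable, so $\|(\gamma_r-\hat\gamma_r)\hat\eta_r\|_2\le C_N(e_\tau+\tau^\nu)d^{-\e}$. Take $\Pi=\hat\eta_t(\xi)+M_{s,t}[\hat\gamma\hat\eta](\xi)$; it is bounded by \eqref{bdgw}. Then
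\[
R'=V_{s,t}(\xi)+M_{s,t}\big[\gamma(\eta-\hat\eta)+(\gamma-\hat\gamma)\hat\eta\big](\xi),
\]
and \eqref{bdgw} gives $\|R'\|_2\le C_N(\omega_\tau+e_\tau+\tau^{2\nu})d^{-\e}$ at $\xi$. We conclude by \eqref{omega}.
\end{proof}

The next proposition is the main estimate. For $0<b\le a$ we put $\kappa_b=\kappa-\nu(a-b)\in(0,\frac12)$.

\begin{proposition}\label{averaging}
Let $\varphi$ be smooth, $\eta=\cS V$, $s<t$ and $0<b\le a$. Then
\begin{align}
|\E_s\varphi(X^\theta_t)|&\le C(1+N)\,|\varphi|_{-b}\,\big((t-s)^{-\kappa_b}+d^{-2\kappa_b}\big)\quad\text{a.s.},\label{av1}\\
\|\E_s[\varphi(X^\theta_t)\eta_t]\|_2&\le C_N\,|\varphi|_{-a}\,[V]_t\,d^{-\e}\big((t-s)^{-\kappa}+d^{-2\kappa}\big).\label{av2}
\end{align}
For \eqref{av1}, condition \eqref{reg} is needed only on subintervals of $[s,t]$.
\end{proposition}

\begin{proof}
\emph{Step 1: a Gaussian estimate.} Let $|\chi|_\infty\le1$, with the spectrum of $\chi$ in $\{\lambda/2\le|\cdot|\le2\lambda\}$. Let $I$ be a Wiener integral with standard deviation $\sigma>0$, and let $\Xi$ belong to the sum of the chaoses of order at most $3$. We claim that for every integer $M\geq1$ and $x\in\R$,
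\begin{equation}\label{ibp}
|\E[\chi(x+I)\,\Xi]|\le C_M(\lambda\sigma)^{-M}\|\Xi\|_2 .
\end{equation}
Indeed $\E[\Xi|I]$ is a polynomial in $I/\sigma$ of degree at most $3$, with coefficients bounded by $C\|\Xi\|_2$. By Bernstein's inequality, $\chi$ is the $M$-th derivative of a smooth function bounded by $C_M\lambda^{-M}$. Integrating by parts $M$ times against the Gaussian density gives \eqref{ibp}.

\emph{Step 2: one frequency.} Put
\[
\tau_*=(t-s)\wedge d(\xi)^{2+\e},\qquad\tau_j=2^{-j(1-\e)/\nu}.
\]
Let $j$ be such that $\tau_j<\tau_*$; then $j\ge1$. Take $\chi$ as in Step 1 with $\lambda=2^j$, and apply Lemma \ref{expansion} on $[s',t]$, where $s'=t-\tau_j$. Note that $\lambda\tau_j^\nu=\lambda^\e$. Since $|\chi'|_\infty\le C\lambda$ and $|\chi''|_\infty\le C\lambda^2$,
\[
\big|\chi(X^\theta_t)\eta_t-\chi(I_0+I_1)\Pi-\chi'(I_0+I_1)I_2\Pi\big|\le|R'|+C\big(\lambda|R|+\lambda^2I_2^2\big)|\Pi| .
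\]
The variable $\Pi$ is conditionally Gaussian, so $\|I_2\Pi\|_{2|s'}\le\|I_2\|_{4|s'}\|\Pi\|_{4|s'}\le C\|\Pi\|_{2|s'}$. We apply \eqref{ibp}, conditionally on $\F_{s'}$, to the two subtracted terms, and the Cauchy--Schwarz inequality to the right-hand side. This gives
\[
|\E_{s'}[\chi(X^\theta_t)\eta_t]|\le\|R'\|_{2|s'}+C_M\Big(\lambda^{1-\e M}+(1+N)\lambda\tau_j^{\nu+\kappa}+\lambda^2\tau_j^{4\nu}\Big)\|\Pi\|_{2|s'} .
\]
Fix $M$ with $\e M\ge1+\kappa/\nu$. Since $\kappa<2\nu$, the bracket is at most $C(1+N)\lambda^{2\e}\tau_j^\kappa$. Using \eqref{expeta}, $\tau_*\le d^2\le1$ and $s\le s'$, we obtain
\begin{equation}\label{block}
\|\E_s[\Delta_j\varphi(X^\theta_t)\eta_t]\|_2\le C_N[V]_t\,d^{-\e}\,|\Delta_j\varphi|_\infty\,2^{2j\e}\,(1\wedge\tau_j/\tau_*)^\kappa .
\end{equation}
If $\tau_j\ge\tau_*$, then \eqref{block} follows directly from \eqref{eta}. The same argument with $\eta_t=\Pi=1$ and $R'=0$ bounds $|\E_s\Delta_j\varphi(X_t^\theta)|$ almost surely, with $C(1+N)$ in place of $C_N[V]_td^{-\e}$.

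\emph{Step 3: summation.} We have $|\Delta_j\varphi|_\infty2^{2j\e}\le|\varphi|_{-b}\,\tau_j^{-\mu}$, where $\mu=\nu(b+2\e)/(1-\e)$. By \eqref{exponents}, $0<\mu<\kappa$ and $(1+\e/2)\mu\le\kappa_b$. Since $(\tau_j)$ is geometric,
\[
\sum_{j\ge0}\tau_j^{-\mu}(1\wedge\tau_j/\tau_*)^\kappa\le C\tau_*^{-\mu}\le C\big((t-s)^{-\kappa_b}+d^{-2\kappa_b}\big).
\]
The series $\sum_j\Delta_j\varphi$ converges uniformly to $\varphi$, so \eqref{av1} and \eqref{av2} follow.
\end{proof}

\begin{proposition}\label{integrated}
In the setting of Proposition \ref{averaging},
\begin{align}
\|(P*\varphi(X^\theta))_{s,t}\|_{2|s}&\le C(1+N)\,|\varphi|_{-b}\,(t-s)^{1-\kappa_b},\label{int1}\\
\|(P*(\varphi(X^\theta)\eta))_{s,t}\|_2&\le C_N\,|\varphi|_{-a}\,[V]_t\,d^{-\e}(t-s)^{1-\kappa}.\label{int2}
\end{align}
For \eqref{int1}, condition \eqref{reg} is needed only on subintervals of $[s,t]$. In particular
\begin{equation}\label{int3}
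[P*\varphi(X^\theta)]\le C_N|\varphi|_{-a},\qquad[P*(\varphi(X^\theta)\eta)]\le C_N|\varphi|_{-a}[V].
\end{equation}
Finally, with $C'$ depending only on $N$ and on an upper bound for $|\varphi|_{-a}$,
\begin{equation}\label{gronwall}
V=\zeta+\int_0^1P*(\varphi(X^\theta)\,\cS V)\,d\theta\quad\Longrightarrow\quad[V]\le C'[\zeta].
\end{equation}
\end{proposition}

\begin{proof}
Let $\Theta_r=P_{t-r}(\varphi(X_r^\theta)\eta_r)(\xi)$ and $A=C_N|\varphi|_{-a}[V]_td(\xi)^{-\e}$. By \eqref{av2}, \eqref{weight} and $2\kappa+\e<1$,
\[
\|\E_{s'}\Theta_r\|_2\le CA\big((r-s')^{-\kappa}+(t-r)^{-\kappa}\big),\qquad s\le s'<r<t .
\]
Divide $[s,t]$ into $2^j$ equal intervals, let $r_j$ be the left end of the one containing $r$, and put $\Sigma_j=\int_s^t\E_{r_j}\Theta_r\,dr$. Since $\Theta$ is predictable and bounded in $L^2(\Omega)$, martingale convergence gives $\Sigma_j\to\int_s^t\Theta_r\,dr$ in $L^2(\Omega)$. Also $\|\Sigma_0\|_2\le CA(t-s)^{1-\kappa}$.

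The difference $\Sigma_{j+1}-\Sigma_j$ is the sum, over the $2^j$ intervals $[t_1,t_3]$ with midpoints $t_2$, of the terms $\int_{t_2}^{t_3}(\E_{t_2}-\E_{t_1})\Theta_r\,dr$. These terms are orthogonal. Hence
\[
\|\Sigma_{j+1}-\Sigma_j\|_2\le CA\,2^{j/2}\big(2^{-j}(t-s)\big)^{1-\kappa},
\]
which is summable because $\kappa<\frac12$. This proves \eqref{int2}. For \eqref{int1} we argue in the same way with $\Theta_r=1_EP_{t-r}\varphi(X_r^\theta)(\xi)$, $E\in\F_s$. By \eqref{av1} the bound now carries the factor $\mathbb P(E)^{1/2}$, and this gives the conditional estimate. Then \eqref{int3} follows from \eqref{omega} and $1-\kappa>\kappa$.

To prove \eqref{gronwall}, let $I=V-\zeta$ and $\delta>0$. If $r-s\le\delta$ we apply \eqref{int2} to $I_{s,r}$. Otherwise we apply it to both terms of $I_{s,r}=I_{r-\delta,r}+P_\delta I_{s,r-\delta}$. With \eqref{omega} and \eqref{weight} we get
\[
[V]_t\le[\zeta]+C_N|\varphi|_{-a}\big(\delta^{1-2\kappa}[V]_t+[V]_{t-\delta}\big).
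\]
We choose $\delta$ so that the coefficient of $[V]_t$ is at most $\frac12$, and iterate finitely many times.
\end{proof}

\subsection{The state equation and the optimal control problem}
Let $X$ be regular. By \eqref{int3}, the map $\varphi\mapsto P*\varphi(X)$ extends by continuity to $\cB$. By \eqref{av1} with $s=0$, so does the map $\varphi\mapsto\E\varphi(X_t(\xi))$, for $t>0$. We keep the same notation for the extensions. A \emph{solution} of \eqref{state} with control $u\in\mathcal V$ is a regular field, with this $u$ in \eqref{mild}, whose drift is $D=P*f(X)$.

\begin{proposition}\label{wellposed}
Assume {\bf(A)}. For every $u\in\mathcal V$, equation \eqref{state} has a unique solution $X$. Let smooth $f_m$ converge to $f$ in $\cB$, and let $X^m$ be the corresponding solutions, with drifts $D^m$. Then $X$ and $X^m$ are regular with a constant independent of $m$ and $u$, and, uniformly in $u$,
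\begin{equation}\label{stab}
\|X^m-X\|_*+[D^m-D]\le C|f_m-f|_{1-a}.
\end{equation}
For $t>0$ the law of $X_t(\xi)$ has a density. If $f$ is also a bounded Borel function, $X$ is the unique mild solution in the usual sense.
\end{proposition}

\begin{proof}
The solution $X^m$ is obtained by Picard iteration on $X^m-P_\cdot x_0-B_{0,\cdot}$. It is regular because $|D^m_{s,t}|\le|f_m|_\infty(t-s)$ and $\nu+\kappa<1$. If $\nu=\frac12$, then $|f_m|_\infty\le C|f_m|_{1-a}$ and the constant is uniform. If $\nu<\frac12$, let $N_\delta<\infty$ be the best constant in \eqref{reg} over $t-s\le\delta$. Estimate \eqref{int1} with $b=a-1$, for which $\kappa_b=\kappa-\nu$, gives
\[
N_\delta\le C(1+N_\delta)\,|f_m|_{1-a}\,\delta^{1-2\kappa}.
\]
So $N_\delta\le1$ for some $\delta$ independent of $m$ and $u$. The identity $D_{s,t}=D_{r,t}+P_{t-r}D_{s,r}$ then gives a uniform constant on $[0,T]$.

Let $\tilde X$ be any solution with the same control and a reaction term $\tilde f\in\cB$, and let $\tilde D$ be its drift. We apply the previous subsection to the pair $X^m,\tilde X$. With $V=D^m-\tilde D$ we have $[V]<\infty$, $X^m-\tilde X=\cS V$, and
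\[
V=P*\big((f_m-\tilde f)(\tilde X)\big)+\int_0^1P*(f_m'(X^\theta)\,\cS V)\,d\theta .
\]
By \eqref{eta}, \eqref{gronwall} and \eqref{int3},
\begin{equation}\label{compare}
\|X^m-\tilde X\|_*+[D^m-\tilde D]\le C|f_m-\tilde f|_{1-a},
\end{equation}
where $C$ depends on the regularity constant of $\tilde X$ but not on $m$. Taking $\tilde f=f$ proves uniqueness.

Taking $\tilde f=f_k$ shows that $X^m$ and $D^m$ converge to fields $X$ and $D$. These satisfy \eqref{mild}, \eqref{reg} and \eqref{stab}. By \eqref{int3}, $\|D^m-P*f_k(X^m)\|_*\le C|f_m-f_k|_{1-a}$. Letting $m\to\infty$ and then $k\to\infty$ gives $D=P*f(X)$.

Let $\pi$ be the law of $X_t(\xi)$, for any regular $X$. By \eqref{av1}, $|\int\Delta_j\varphi\,d\pi|\le C2^{-ja}|\varphi|_\infty$ for smooth $\varphi$, with $C$ depending on $t,\xi,N$. So $\sum_j\Delta_j\pi$ converges in $L^1(\R)$, and $\pi$ has a density. If $f$ is bounded, its mollifications converge boundedly and almost everywhere. Hence $P*f(X)$ is the ordinary integral. Finally, for bounded $f$ every ordinary mild solution is regular.
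\end{proof}

The function $d^{-\e}(t^{-\kappa}+d^{-2\kappa})$ is integrable over $(0,T)\times\cO$, and over $\cO$ at $t=T$. So \eqref{cost} is well defined under {\bf(B)}, with the expectation taken first. It has its usual meaning when $l$ and $h$ are bounded functions. The problem is to minimize $J$ over $\mathcal U$, and an \emph{optimal pair} $(\bar X,\bar u)$ is a minimizer together with its state.

Let smooth $\varphi_m$ converge to $\varphi$ in $\cB$. For the pair $X^m,X$ we write
\[
\E\varphi_m(X^m_t)-\E\varphi(X_t)=\int_0^1\E[\varphi_m'(X^\theta_t)(X^m_t-X_t)]\,d\theta+\E(\varphi_m-\varphi)(X_t).
\]
By \eqref{av1}, \eqref{av2} and \eqref{stab}, uniformly in $u\in\mathcal V$,
\begin{equation}\label{costconv}
|\E\varphi_m(X^m_t)-\E\varphi(X_t)|\le C\big(|f_m-f|_{1-a}+|\varphi_m-\varphi|_{1-a}\big)\,d^{-\e}(t^{-\kappa}+d^{-2\kappa}).
\end{equation}
The term with $c$ is handled by \eqref{stab}. Thus the costs $J_m$ of a smooth approximation converge to $J$ uniformly on $\mathcal U$.

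\section{Regularity results for the adjoint equation}
Let $u\in\mathcal U$, with state $X$. With the sign conventions of \cite{Gua}, the adjoint equation is formally
\begin{equation}\label{adjoint}
\left\{\begin{array}{l}
-dY_t=\big[\Delta Y_t+f'(X_t)Y_t+G_x(X_t)^*Z_t-l'(X_t)-c_x(X_t,u_t)\big]dt-Z_t\,dW_t-\tilde Z_t\,d\tilde W_t,\\[4pt]
Y_T=-h'(X_T),
\end{array}\right.
\end{equation}
with the homogeneous boundary condition. Here $G(x)$ is the multiplication by $g(x(\cdot))$. We solve it by duality with the linearized state equation. From now on $\tilde X=X$, so that $\gamma=g'(X)$ in the definition of $\cS$. We write
\[
(\phi,\psi)_\cO=\E\int_0^T\!\!\int_\cO\phi\,\psi\,d\xi\,dt ,
\]
and define $(\cdot,\cdot)_\Gamma$ in the same way.

Let $X$ be any regular field, $\ff=(f,l,h)$ a smooth triple, $\ell$ a field with $|\ell|\le L$, and $[\zeta]<\infty$. By Picard iteration the equation
\begin{equation}\label{linear}
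\eta_t=\zeta_t+(P*(f'(X)\eta))_t+M_{0,t}[g'(X)\eta]
\end{equation}
has a unique solution with $\|\eta\|_*<\infty$. If $\sup_{t,\xi}\|\zeta_t(\xi)\|_i<\infty$ for $i=2$ or $i=4$, then by \eqref{bdg} the same holds for $\eta$. We define a functional, linear in $\zeta$, by
\[
\Lambda(X,\ff,\ell;\zeta)=(l'(X)+\ell,\eta)_\cO+\E\int_\cO h'(X_T)\eta_T\,d\xi .
\]

\begin{lemma}\label{functional}
For smooth $\ff,\tilde\ff$ in a bounded subset of $\cB^3$,
\[
|\Lambda(X,\ff,\ell;\zeta)|\le C[\zeta],\qquad|\Lambda(X,\ff,\ell;\zeta)-\Lambda(X,\tilde\ff,\ell;\zeta)|\le C|\ff-\tilde\ff|_{1-a}[\zeta],
\]
where $C$ depends on $X$ only through its regularity constant. So $\Lambda$ extends to all $\ff\in\cB^3$, with the same bounds.
\end{lemma}

\begin{proof}
The field $V=\zeta+P*(f'(X)\eta)$ has $[V]<\infty$, and $\eta=\cS V$. By \eqref{gronwall}, $[V]\le C[\zeta]$. Let $\tilde V,\tilde\eta$ correspond to $\tilde\ff$. Then
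\[
V-\tilde V=P*\big((f'-\tilde f')(X)\tilde\eta\big)+P*\big(f'(X)\,\cS(V-\tilde V)\big).
\]
By \eqref{gronwall} and \eqref{int3}, $[V-\tilde V]\le C|f-\tilde f|_{1-a}[\zeta]$. Both claims now follow by integrating \eqref{av2} with $s=0$, and using \eqref{eta} for the term with $\ell$.
\end{proof}

Let $q'=2(n+1)/\e$ and let $q\in(1,2)$ be its conjugate exponent. For $E=\cO$ or $\Gamma$, let $\LL^q(E)$ be the space of fields in $L^q((0,T)\times E;L^2(\Omega))$, and similarly for $q'$. For an $\R^n$-valued field $\Phi$ on $\cO$, a field $w$ on $\Gamma$ and $\delta\in[0,1]$, put
\[
(P'*\Phi)_t=\int_0^t\!\!\int_\cO\nabla_{\xi'}p_{t-r}(\cdot,\xi')\cdot\Phi_r(\xi')\,d\xi'dr,\qquad(K_\delta w)_t=\int_0^t\!\!\int_\Gamma k_{t-r+\delta}(\cdot,z)w_r(z)\,dz\,dr ,
\]
and $K=K_0$.

\begin{lemma}\label{forcing}
We have $\sup_{t,\xi}\|(P*\phi)_t(\xi)\|_2+[P*\phi]\le C\|\phi\|_{\LL^{q'}}$, and
\[
[P'*\Phi]\le C\|\Phi\|_{\LL^{q'}},\qquad[Kw]\le C\|w\|_{\LL^{q'}},\qquad[K_\delta w-Kw]\le C\delta^{\e/4}\|w\|_{\LL^{q'}} .
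\]
These bounds do not use predictability.
\end{lemma}

\begin{proof}
In each case the increment over $[s,t]$ is the same integral restricted to $r\in[s,t]$. By the inequalities of Minkowski and H\"older, it suffices to bound the $L^q$ norm of the kernel over a time interval $(0,\tau)$. By \eqref{gauss}, for $p$ and $\nabla_{\xi'}p$ this norm is at most $C\tau^{1/2-(n+2)/(2q')}\le C\tau^\kappa$.

For the boundary terms let $\varrho=\sqrt r+|\xi-z|$. By \eqref{gauss}, $|k_r|\le C\varrho^{-n-1}$ and $|\partial_rk_r|\le C\varrho^{-n-3}$. Hence both $|k_r|$ and $\delta^{-\e/4}|k_{r+\delta}-k_r|$ are bounded by $C\varrho^{-n-1-\e/2}$. We have $(n+1+\e/2)q=n+1+\e q$, and
\[
\int_0^\tau\!\!\int_\Gamma\varrho^{-n-1-\e q}\,dz\,dr\le C\int_0^\tau(\sqrt r+d)^{-2-\e q}\,dr\le Cd^{-\e q}(1\wedge\tau d^{-2}).
\]
Since $1/q>\kappa$, we conclude by \eqref{omega}.
\end{proof}

We return to the data of {\bf(A)} and {\bf(B)}. The field $\eta=\cS(P*\phi)$ solves $d\eta=(\Delta\eta+\phi)\,dt+g'(X)\eta\,dW$. A formal application of It\^o's formula to its product with $Y$ eliminates $Z$ and $\tilde Z$, and leads to the following definition.

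\begin{definition}\label{defadj}
A field $Y\in\LL^q(\cO)$ is a solution of \eqref{adjoint} if there is a constant $C$ such that, for all $\phi\in\LL^{q'}(\cO)$:
\begin{enumerate}
\item[(i)] $|(Y,\phi)_\cO|\le C[P*\phi]$;
\item[(ii)] with $\eta=\cS(P*\phi)$, and for every smooth approximation $(\ff_m)$,
\[
(Y,\phi)_\cO=\lim_{m\to\infty}\Big\{\big(f_m'(X)Y-l_m'(X)-c_x(X,u),\,\eta\big)_\cO-\E\int_\cO h_m'(X_T)\eta_T\,d\xi\Big\}.
\]
\end{enumerate}
\end{definition}

\begin{proposition}\label{adjreg}
Assume {\bf(A)} and {\bf(B)}, and let $u\in\mathcal U$. Equation \eqref{adjoint} has a unique solution $Y$, and $Y_t\in W^{1,q}(\cO)$ for a.e.\ $(t,\omega)$. Moreover there is $y\in\LL^q(\Gamma)$ such that
\begin{equation}\label{duality}
\Lambda(X,\ff,c_x(X,u);Kw)=-(y,w)_\Gamma,\qquad w\in\LL^{q'}(\Gamma).
\end{equation}
In the Neumann case $y_t$ is the trace of $Y_t$. In the Dirichlet case $Y_t$ has zero trace, and $y$ is the limit in $\LL^q(\Gamma)$ of $-\partial_\nn P_\delta Y$ as $\delta\to0$.
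\end{proposition}

\begin{proof}
Write $\Lambda(\zeta)=\Lambda(X,\ff,c_x(X,u);\zeta)$, and $\Lambda_m$ for the same functional with $\ff_m$ in place of $\ff$. Every bounded functional on $\LL^{q'}$ is represented by a unique element of $\LL^q$: one extends it to the whole Bochner space, represents it there and takes the predictable projection. By Lemmas \ref{functional} and \ref{forcing} there are therefore $Y\in\LL^q(\cO)$, $Y'\in\LL^q(\cO)^n$ and $y\in\LL^q(\Gamma)$ with
\begin{equation}\label{riesz}
-\Lambda(P*\phi+P'*\Phi+Kw)=(Y,\phi)_\cO+(Y',\Phi)_\cO+(y,w)_\Gamma .
\end{equation}
This gives (i) and \eqref{duality}.

\emph{Existence.} The field $\eta=\cS(P*\phi)$ is bounded in $L^2(\Omega)$, so it belongs to $\LL^{q'}(\cO)$. It solves \eqref{linear} with $f_m$ and $\zeta_m=P*(\phi-f_m'(X)\eta)$. By \eqref{int3}, $[\zeta_m]$ is bounded in $m$. Lemma \ref{functional} then gives
\[
(l_m'(X)+c_x(X,u),\eta)_\cO+\E\int_\cO h_m'(X_T)\eta_T\,d\xi=\Lambda_m(\zeta_m)=\Lambda(\zeta_m)+o(1).
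\]
Since $\Lambda(\zeta_m)=-(Y,\phi-f_m'(X)\eta)_\cO$, this is (ii).

\emph{Uniqueness.} Let $\hat Y$ be the difference of two solutions, and let $\phi\in\LL^{q'}(\cO)$. Let $\eta^k$ solve \eqref{linear} with $f_k$ and $\zeta=P*\phi$, and put $\phi_k=\phi+f_k'(X)\eta^k\in\LL^{q'}(\cO)$. Then $\eta^k=\cS(P*\phi_k)$, and $[P*\phi_k]\le C[P*\phi]$ by \eqref{gronwall}. Condition (ii) for $\phi_k$ reads
\[
(\hat Y,\phi)_\cO=\lim_{m\to\infty}\big(\hat Y,(f_m'-f_k')(X)\eta^k\big)_\cO .
\]
By (i) and \eqref{int3}, the right-hand side is at most $C|f-f_k|_{1-a}[P*\phi]$ in absolute value. Letting $k\to\infty$ gives $\hat Y=0$.

\emph{Regularity.} Let $\Phi_t=\chi_t\Psi$, with $\chi$ a bounded predictable process and $\Psi\in C^\infty(\overline\cO;\R^n)$. By the divergence theorem, $P*\operatorname{div}\Phi+P'*\Phi$ equals $K(\Phi\cdot\nn)$ in the Neumann case and $0$ in the Dirichlet case. We insert this in \eqref{riesz} and let $\Psi$ run through a countable $C^1$-dense set. For a.e.\ $(t,\omega)$ we obtain, for all $\Psi$,
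\[
\int_\cO(Y_t\operatorname{div}\Psi+Y_t'\cdot\Psi)\,d\xi=\int_\Gamma y_t\,\Psi\cdot\nn\,dz
\]
in the Neumann case, and the same identity with right-hand side $0$ in the Dirichlet case. Since $q<2$, the functions $Y_t,Y'_t,y_t$ belong to $L^q$ for a.e.\ $(t,\omega)$. So $Y_t\in W^{1,q}(\cO)$, with trace $y_t$ or $0$ respectively.

Finally, in the Dirichlet case take $\phi_t=\int_\Gamma k_\delta(\cdot,z)w_t(z)\,dz$. Then $P*\phi=K_\delta w$ and $(Y,\phi)_\cO=(-\partial_\nn P_\delta Y,w)_\Gamma$. By \eqref{riesz} and Lemma \ref{forcing}, $\|y+\partial_\nn P_\delta Y\|_{\LL^q}\le C\delta^{\e/4}$.
\end{proof}

By \eqref{riesz} and Lemma \ref{functional}, $Y$, $\nabla Y$ and $y$ are the limits in $\LL^q$ of the corresponding processes for the smooth data $\ff_m$, along the same trajectory $X$.

\section{The Maximum Principle}
\subsection{Variation of the trajectory}
Assume {\bf(A)} and {\bf(B)}, and fix $\bar u,v\in\mathcal U$. For $\rho\in[0,1]$ let $X^{(\rho)}$ be the solution of \eqref{state} with the control $\bar u+\rho(v-\bar u)\in\mathcal V$, which need not be admissible. Put
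\[
c^\rho_t(x)=(1-\rho)\,c(x,\bar u_t)+\rho\,c(x,v_t).
\]
Let $j(\rho)$ be the expression \eqref{cost} with $X^{(\rho)}$ in place of $X$ and $c^\rho_t$ in place of $c(\cdot,u_t)$. For a smooth approximation $(\ff_m)$ we define $X^{(m,\rho)}$ and $j_m(\rho)$ in the same way. By \eqref{costconv} and \eqref{stab}, $j_m\to j$ uniformly.

\begin{proposition}\label{chatter}
For every $\rho\in[0,1]$ we have $j(\rho)\ge\inf_{\mathcal U}J$.
\end{proposition}

\begin{proof}
Since $J_m\to J$ uniformly, it suffices to prove the claim for smooth data. Let $\chi_i(t)=1$ if the fractional part of $it$ is smaller than $\rho$, and $\chi_i(t)=0$ otherwise. The control $u^i=\bar u+\chi_i(v-\bar u)$ is admissible. We claim that
\begin{equation}\label{osc}
\|K((\chi_i-\rho)w)\|_*\to0\quad\text{as }i\to\infty,\qquad\text{for }w=v-\bar u .
\end{equation}
By Lemma \ref{forcing} and density, it is enough to prove this for $w$ bounded and piecewise constant in time. Where $d\le\delta$, we have $d^\e|K((\chi_i-\rho)w)|\le C\delta^\e$. Where $d\ge\delta$, the kernel $k_r$ and its derivative in $r$ are bounded. The primitive of $\chi_i-\rho$ is bounded by $1/i$, so an integration by parts gives the bound $C_\delta/i$ there. This proves \eqref{osc}.

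The coefficients are Lipschitz. Hence \eqref{osc}, \eqref{bdg} and Gronwall's lemma show that the state $X^i$ of $u^i$ satisfies $\|X^i-X^{(\rho)}\|_*\to0$. Moreover $c(x,u^i)=(1-\chi_i)c(x,\bar u)+\chi_ic(x,v)$, and $\chi_i\to\rho$ weakly in $L^2(0,T)$. Therefore $J(u^i)\to j(\rho)$.
\end{proof}

\begin{proposition}\label{derivative}
The function $j$ is differentiable on $[0,1]$. With $X=X^{(\rho)}$ and $\zeta=K(v-\bar u)$,
\begin{equation}\label{jprime}
j'(\rho)=\Lambda\big(X,\ff,\partial_xc^\rho(X);\zeta\big)+\big(c(X,v)-c(X,\bar u),1\big)_\cO .
\end{equation}
\end{proposition}

\begin{proof}
Denote the right-hand side of \eqref{jprime} by $\Psi_\rho(X,\ff)$. It is defined for every regular $X$ and every $\ff\in\cB^3$. The field $\zeta$ is bounded.

Suppose first that the data are smooth. By \eqref{bdg} and Gronwall's lemma, $\|X_t^{(\rho')}-X_t^{(\rho)}\|_4\le C|\rho'-\rho|$ uniformly in $(t,\xi)$. Let $\eta$ solve \eqref{linear} along $X^{(\rho)}$. Since $f'$ and $g'$ are Lipschitz, Taylor's formula and Gronwall's lemma give
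\[
\|X_t^{(\rho')}-X_t^{(\rho)}-(\rho'-\rho)\eta_t\|_2\le C|\rho'-\rho|^2 .
\]
Expanding the cost gives \eqref{jprime}. Thus $j_m'(\rho)=\Psi_\rho(X^{(m,\rho)},\ff_m)$.

Next fix $k$, and let $X^1,X^2$ be regular with $\|X^1-X^2\|_*\le1$. Let $\eta^1,\eta^2$ solve \eqref{linear} with $f_k$ along these fields. They are bounded in $L^4(\Omega)$ by a constant $C_k$. For any bounded Lipschitz $\varphi$,
\[
\|(\varphi(X^1_t)-\varphi(X^2_t))\eta^2_t\|_2\le C_k\,\|1\wedge|X^1_t-X^2_t|\|_4\le C_k\|X^1-X^2\|_*^{1/2}d^{-\e}.
\]
We apply this to $f_k'$ and $g'$. Gronwall's lemma gives $\|\eta^1-\eta^2\|_*\le C_k\|X^1-X^2\|_*^{1/2}$. The same bound applies to $l_k'$, $h_k'$ and $\partial_xc^\rho$, so
\[
|\Psi_\rho(X^1,\ff_k)-\Psi_\rho(X^2,\ff_k)|\le C_k\|X^1-X^2\|_*^{1/2}.
\]
Together with Lemma \ref{functional} and \eqref{stab}, this gives, for large $m$ and uniformly in $\rho$,
\[
|j_m'(\rho)-\Psi_\rho(X^{(\rho)},\ff)|\le C|\ff_m-\ff_k|_{1-a}+C_k|f_m-f|_{1-a}^{1/2}+C|\ff_k-\ff|_{1-a},
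\]
where $C$ does not depend on $k$. Let $m\to\infty$ and then $k\to\infty$. We find that $j_m'$ converges uniformly to the right-hand side of \eqref{jprime}. Since $j_m\to j$, the claim follows.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{main}
Assume {\bf(A)} and {\bf(B)}, with either boundary condition in \eqref{state}, and let $(\bar X,\bar u)$ be an optimal pair. Then the adjoint equation \eqref{adjoint} along $(\bar X,\bar u)$ has a unique solution $Y$ in the sense of Definition \ref{defadj}. Let $y$ be its trace (Neumann case) or its inner normal derivative (Dirichlet case), as in Proposition \ref{adjreg}. Then, for a.e.\ $(t,\omega)$,
\begin{equation}\label{maxcond}
H(\bar X_t,\bar u_t,y_t)=\max_{v\in U_{ad}}H(\bar X_t,v,y_t),
\end{equation}
where
\[
H(x,v,y)=\int_\Gamma y(z)v(z)\,dz-\int_\cO c(x(\xi),v)\,d\xi .
\]
\end{theorem}

\begin{proof}
The assertions on $Y$ are in Proposition \ref{adjreg}. Let $v_0\in U_{ad}$, let $E$ be a predictable set, and take $v=v_01_E+\bar u1_{E^c}\in\mathcal U$. By Proposition \ref{chatter}, $j(\rho)\ge J(\bar u)=j(0)$ for all $\rho$. So Proposition \ref{derivative} and \eqref{duality} give
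\[
0\le j'(0)=\E\int_0^T1_E\big[H(\bar X_t,\bar u_t,y_t)-H(\bar X_t,v_0,y_t)\big]dt .
\]
The bracket is predictable and $E$ is arbitrary, so the bracket is non-negative a.e. This holds simultaneously for all $v_0$ in a countable dense subset of $U_{ad}$. Since $y_t\in L^1(\Gamma)$ and $U_{ad}$ is bounded in $L^\infty(\Gamma)$, the function $H(\bar X_t,\cdot,y_t)$ is continuous on $U_{ad}$ for the $L^2(\Gamma)$ distance. This gives \eqref{maxcond}.
\end{proof}

\subsection{The case when the noise degenerates}
For differentiable data no lower bound on the noise is needed. In particular one may take $g=0$, so that all the noise is on the boundary.

\begin{proposition}
Assume {\bf(A)} and {\bf(B)}, without the lower bound in {\bf(A.2)} and with $|g|\le L$ in place of $L^{-1}\le g\le L$. Suppose that $f,l,h$ are bounded, with bounded and uniformly continuous derivatives. Then Theorem \ref{main} holds, with smooth approximations understood in the norm $|\varphi|_\infty+|\varphi'|_\infty$.
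\end{proposition}

\begin{proof}
The lower bounds were used only for the variance of $I_1$, which enters only in the proof of Proposition \ref{averaging}. With $|\varphi|_\infty$ in place of $|\varphi|_{-b}$ and $|\varphi|_{-a}$, that proposition is immediate from \eqref{eta}. We make this replacement everywhere, and replace $|\varphi|_{1-a}$ by $|\varphi|_\infty+|\varphi'|_\infty$. In Proposition \ref{wellposed} the regularity constants are now controlled by $|f_m|_\infty$. The assertion on densities is dropped; it is not needed, because the approximations converge uniformly. The other proofs are unchanged.
\end{proof}

For Borel data, on the other hand, non degeneracy cannot simply be omitted. Take the Neumann problem with $f=g=l=0$, $\tilde W=0$ and $x_0=0$. Let $U_{ad}$ consist of the constants $0$ and $1$, and let $c(x,v)=-v/T$ and $h=1_{\R\setminus\{0\}}$. Along each path, either $u=0$ a.e.\ and the cost is $0$, or $X_T>0$ on $\cO$ and the cost is non-negative. So $\bar u=0$ is optimal. But $h'=0$ as a distribution, so \eqref{adjoint} gives $Y=0$, and $H$ is maximal only at $v=1$.

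\section{Applications}
To check {\bf(A.2)} we use \eqref{gauss} and the bound
\begin{equation}\label{lower}
p_t(\xi,\xi')\ge C^{-1}t^{-n/2}\qquad\text{if }t\le d(\xi)^2\text{ and }|\xi-\xi'|\le\sqrt t/2 .
\end{equation}
It follows by comparison with the Dirichlet heat kernel of the ball $B(\xi,\sqrt t)$, and scaling.

\subsection{Example 1}
Consider the Neumann problem on $\cO=(0,1)$ with space-time white noise, as in \cite[Example 1]{Gua}, and let $g$ satisfy {\bf(A.3)}. Here $Q(\xi,\cdot)$ is the Dirac mass at $\xi$. By \eqref{gauss} and \eqref{lower}, {\bf(A.2)} holds with $\nu=\frac14$, so $\beta_*=-1$.

We may take an ignition term $f=1_{(r_0,\infty)}$, or the unbounded function $f(r)=|r|^{-\sigma}$ with $0<\sigma<1$, which belongs to $\cC^{-\sigma}$. We may also take $l=h=1_{(r_1,\infty)}$, so that the cost measures the region where the temperature exceeds $r_1$. Let $U_{ad}=\{-1,0,1\}^2$ and $c(x,v)=c_0(|v(0)|+|v(1)|)$, with $c_0>0$. By Proposition \ref{adjreg}, $Y_t$ is continuous on $[0,1]$ for a.e.\ $(t,\omega)$. By Theorem \ref{main}, every optimal control satisfies, for $z\in\{0,1\}$ and a.e.\ $(t,\omega)$,
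\[
\bar u_t(z)=\operatorname{sgn}Y_t(z)\quad\text{if }|Y_t(z)|>c_0,\qquad\bar u_t(z)=0\quad\text{if }|Y_t(z)|<c_0 .
\]

\subsection{Example 2}
Consider the Dirichlet problem in a smooth bounded domain of $\R^n$, with $g$ as in {\bf(A.3)}. Let $\tilde W$ be a cylindrical Wiener process on $L^2(\Gamma)$, and let
\[
Q(\xi,d\xi')=|\xi-\xi'|^{-\sigma}d\xi',\qquad0\le\sigma<2\wedge n .
\]
Splitting the integral at $|\xi'-\xi''|=\sqrt t$ and using \eqref{gauss}, we bound the first expression in {\bf(A.2)} by $Ct^{-\sigma/2}$. The matching lower bound follows from \eqref{lower}. Thus
\[
\nu=\frac{2-\sigma}4,\qquad\beta_*=-\min\Big\{1,\frac\sigma{2-\sigma}\Big\}.
\]
For $\sigma>0$, Theorem \ref{main} applies to all bounded Borel $f,l,h$. For $\sigma=0$ the interior noise is a single real Brownian motion, and the theorem applies to bounded H\"older continuous $f,l,h$ of any positive exponent.

For instance, let $c=0$ and let $U_{ad}$ be the set of indicator functions of Borel subsets of $\Gamma$. Then every optimal control equals $1$ a.e.\ on the set where the inner normal derivative $y$ of the adjoint is positive, and $0$ a.e.\ on the set where it is negative.

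\end{document}
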